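\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\def\eE{{\mathbb E}}
\def\pP{{\mathbb P}}
\def\one{{\mathbf 1}}
\def\gen{{\mathrm{gen}}}

\def\proof{\noindent\textit{Proof:} }
\def\endproof{{\hfill $\blacksquare$ \medskip}}

\title{A Short Proof of the Distortion Bound for Bandlimited Field Sampling
Without Location Information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
A mobile sensor records noisy values of a bandlimited field at the points of a
renewal process. It knows neither the points nor the distribution of their
spacings. Kumar proved that the discrete Fourier transform of the readings
nevertheless recovers the field with mean-squared error $O(1/n)$, where $1/n$
is the mean spacing and no spacing exceeds $\lambda/n$.

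This paper gives a short, elementary proof of that theorem. The samples cut the
unit interval into pieces, and every source of error is bounded by one
quantity, the \textit{sum of the squared lengths of the pieces}. This sum never
exceeds $\lambda/n$. No stopping-time identity, maximal inequality, or
Riemann-sum estimate is needed. The resulting bound is explicit, is linear in
$\lambda$, and holds for every $n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a sensor travels along $[0,1]$ and takes noisy readings of a field
$g(x)$ at locations $S_1<\cdots<S_M$ which it cannot measure. It knows only the
readings and their order. A natural estimate treats the $i$th reading as if it
had been taken at $i/M$. The main theorem of
Kumar~\cite[Theorem~3.1]{kumar2015} states that this estimate has mean-squared
error $O(1/n)$ when $g$ is bandlimited and the spacings are i.i.d., with mean
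$1/n$ and values in $(0,\lambda/n]$.

The difficulty is that $M$ is random and depends on the spacings. The proof
in~\cite{kumar2015} rests on two appendices. The first expands $S_i-i/M$ in the
centered spacings $X_l-1/M$, solves for their conditional cross moment, sums
over $i$, and removes the conditioning on $M$ with Wald's identity. The second
bounds the error of a Riemann sum.

Neither calculation is necessary. Given $M$, the location $S_i$ is distributed
as the total length of $i$ spacings picked at random. If the \textit{indicators
of this choice} are centered instead of the spacings, then no cross term has a
positive mean, and all of them can be dropped. What remains is a sum of squared
lengths, which is at most $\lambda/n$ in every realization. The Riemann sum,
for its part, is exact as soon as there are as many samples as Fourier
coefficients. These observations give the following results.
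\begin{enumerate}
\item Kumar's theorem is proved in full, for the same estimate and under the
same hypotheses. For bandwidth parameter $b$, the unknown locations contribute
at most $4\pi^2b^2\lambda/n$ to the distortion. The corresponding term
in~\cite{kumar2015} has order $b^3\lambda^2/n$.
\item The same proof covers uniformly scattered sensors. With one further
estimate, it also covers unbounded spacings whose second moment is $O(1/n^2)$.
\end{enumerate}

\textit{Prior art:} The estimate was analyzed for uniformly distributed
locations in~\cite{kumarUniform} and for renewal processes
in~\cite{kumar2015}. See also the journal paper~\cite{kumar2017}; all
comparisons and numbering here refer to~\cite{kumar2015}. Three ingredients are
retained from that work: the use of the field's slope to reduce to $S_i-i/M$,
the symmetry of the spacings given $M$, and the variance of the noise average.
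Each is derived again below.

Salgia and Kumar extended the theorem to autoregressive
spacings~\cite{salgiaAR} and to fields that evolve in time~\cite{salgiaPDE}.
Both papers use Wald's identity. The first also keeps the expansion in centered
spacings and the Riemann-sum bound. The second uses, in least-squares form, the
fact that grid samples determine the coefficients exactly, which is used here
too. Pai and Kumar~\cite{paiKumar} gave a pointwise mean-squared location bound
of order $\lambda^2/n$ (see also~\cite[Proposition~1]{pai}).

Indicators are the classical way to compute a variance in sampling without
replacement; see Cornfield~\cite{cornfield} and~\cite[Chap.~2]{cochran}. Sums
of centered indicators also appear in Kallenberg's description of processes
with exchangeable increments~\cite{kallenberg}. No novelty is claimed for this
device. The contribution is to use it to bound the whole estimation error by a
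single sum of squares, so that no renewal theory is left in the proof.

\noindent\textit{Notation:} The symbols $\pP$, $\eE$, and $\one\{\cdot\}$ stand
for probability, expectation, and the indicator of an event. Expectation given
$M=m$ is written $\eE_m$, and is used only when $\pP(M=m)>0$. The imaginary
unit is $j$.

\noindent\textit{Organization:} Section~\ref{sec:model} states the model.
Section~\ref{sec:main} contains the theorem and its complete proof, followed by
remarks. Section~\ref{sec:conclusions} concludes. The Appendix is needed only
for the extension to unbounded spacings.

\section{Field, distortion, sampling, and noise models}
\label{sec:model}

The assumptions are those of~\cite{kumar2015}.

\subsection{Field model}

The field satisfies $|g(x)|\le 1$ and, for a known integer $b\ge1$,
\begin{align}
g(x)=\sum_{k=-b}^{b}a[k]\,e^{j2\pi kx}. \label{eq:field}
\end{align}
In particular $|a[k]|\le1$. Bernstein's inequality~\cite{zygmund} states that
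every function of the form~\eqref{eq:field} satisfies
$\sup|g'|\le2\pi b\sup|g|$. Hence
\begin{align}
|g(x)-g(y)|\le 2\pi b\,|x-y|. \label{eq:lip}
\end{align}
This citation affects only the constant. Termwise differentiation
gives~\eqref{eq:lip} with $2\pi b(b+1)$ in place of $2\pi b$, which would also
suffice.

\subsection{Distortion criterion}

Coefficient estimates $A[k]$, $|k|\le b$, define the field estimate
$\widehat G(x)=\sum_{k=-b}^bA[k]e^{j2\pi kx}$. By Parseval's identity, its
distortion is
\begin{align}
D:=\eE\int_0^1|\widehat G(x)-g(x)|^2\,\mathrm{d}x
=\sum_{k=-b}^b\eE\big|A[k]-a[k]\big|^2. \label{eq:distortion}
\end{align}

\subsection{Renewal sampling model}

The spacings $X_1,X_2,\ldots$ are i.i.d.\ with an unknown distribution, and
\begin{align}
0<X_l\le\frac{\lambda}{n},\qquad \eE X_l=\frac1n, \label{eq:spacing}
\end{align}
where $\lambda>1$ does not depend on $n$. Put $S_0=0$ and
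$S_i=X_1+\cdots+X_i$. The number of samples $M$ is defined by
$S_M\le1<S_{M+1}$. It is finite almost surely, because $S_i\to\infty$.

\subsection{Measurement-noise model}

The reading at $S_i$ is $g(S_i)+W(S_i)$. The noise $W$ is independent of the
spacings, and its values at distinct points are i.i.d.\ with mean zero and
variance $\sigma^2<\infty$. The locations are distinct. So, given the spacings,
$W(S_1),\ldots,W(S_M)$ are independent with mean zero and variance $\sigma^2$.

\section{Field estimation at unknown renewal locations}
\label{sec:main}

The estimate of~\cite{kumar2015} is
\begin{align}
\widehat A_\gen[k]:=\frac1M\sum_{i=1}^M\{g(S_i)+W(S_i)\}\,e^{-j2\pi ki/M}
\label{eq:estimate}
\end{align}
for $|k|\le b$, and its distortion is denoted by $D_\gen$. An average over
$M=0$ samples is taken to be zero. Under~\eqref{eq:spacing}, this case can
occur only if $n<\lambda$.

\begin{theorem}
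\label{thm:main}
In the model of Section~\ref{sec:model}, put
$C=\lambda(4\pi^2b^2+2\sigma^2)$. For every $n$ and every $|k|\le b$,
\begin{align}
\eE\big|\widehat A_\gen[k]-a[k]\big|^2\le\frac Cn. \label{eq:main}
\end{align}
Moreover,
\begin{align}
D_\gen\le\big(4\pi^2b^2+2(2b+1)\sigma^2\big)\frac{\lambda}{n}
\le\frac{(2b+1)C}{n}. \label{eq:mainD}
\end{align}
\end{theorem}

\proof The samples cut $[0,1]$ into $M+1$ pieces, of lengths $X_1,\ldots,X_M$
and $R:=1-S_M<X_{M+1}$. These lengths sum to $1$, and none exceeds $\lambda/n$.
Therefore
\begin{align}
\frac1{M+1}\le Q:=X_1^2+\cdots+X_M^2+R^2\le\frac{\lambda}{n}, \label{eq:Q}
\end{align}
where the lower bound is the Cauchy--Schwarz inequality. Every error will be
compared with $Q$.

\textit{Locations.} Fix $1\le i\le m$ and put $t=i/m$. Permuting
$X_1,\ldots,X_m$ changes neither the joint law of the spacings nor the event
$\{M=m\}=\{S_m\le1<S_m+X_{m+1}\}$. So, given $M=m$, the location $S_i$ has the
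same law as $\sum_{l\in I}X_l$, where $I$ is a uniformly random $i$-element
subset of $\{1,\ldots,m\}$, independent of the spacings. The variables
$\xi_l:=\one\{l\in I\}-t$ satisfy $|\xi_l|\le1$, $\eE\xi_l=0$, and
\begin{align*}
\eE[\xi_l\xi_p]=\frac{i(i-1)}{m(m-1)}-t^2\le0\qquad(l\ne p).
\end{align*}
Since $X_1+\cdots+X_m=1-R$,
\begin{align}
\eE_m\Big(S_i-\frac im\Big)^2
=\eE_m\Big(\sum_{l=1}^m\xi_lX_l-tR\Big)^2\le\eE_mQ. \label{eq:grid}
\end{align}
For the inequality, expand the square and average over $I$ first. The products
$X_lR$ get coefficient zero, the positive products $X_lX_p$ with $l\ne p$ get
coefficients at most zero, and the squares get coefficients at most one.

\textit{Field.} The error in the absence of noise is
\begin{align*}
B[k]:=\frac1M\sum_{i=1}^Mg(S_i)\,e^{-j2\pi ki/M}-a[k].
\end{align*}
If $M>2b$, the vectors $e_k=(e^{j2\pi ki/M})_{i=1}^M$, $|k|\le b$, are
orthonormal for $\langle u,v\rangle=\frac1M\sum_iu_i\overline{v_i}$.
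By~\eqref{eq:field}, the coefficient of $(g(i/M))_{i=1}^M$ along $e_k$ is
$a[k]$. Thus $B[k]$ is the coefficient of $(g(S_i)-g(i/M))_{i=1}^M$ along
$e_k$, and Bessel's inequality and~\eqref{eq:lip} give
\begin{align*}
\sum_{k=-b}^b|B[k]|^2\le\frac{4\pi^2b^2}{M}\sum_{i=1}^M
\Big(S_i-\frac iM\Big)^2.
\end{align*}
If $M\le2b$, then $1\le(2b+1)Q$ by~\eqref{eq:Q}. Since $|B[k]|\le2$ and
$2b+1\le\pi b$,
\begin{align*}
\sum_{k=-b}^b|B[k]|^2\le4(2b+1)^2Q\le4\pi^2b^2Q.
\end{align*}
Take $\eE_m$, use~\eqref{eq:grid} in the first case, and average over $m$:
\begin{align}
\sum_{k=-b}^b\eE|B[k]|^2\le4\pi^2b^2\,\eE Q. \label{eq:signal}
\end{align}

\textit{Noise.} Given the spacings, the noise part of~\eqref{eq:estimate} has
mean zero and variance $\sigma^2/M\le2\sigma^2/(M+1)\le2\sigma^2Q$. It is
absent if $M=0$. As $B[k]$ is determined by the spacings,
\begin{align}
\eE\big|\widehat A_\gen[k]-a[k]\big|^2\le\eE|B[k]|^2+2\sigma^2\,\eE Q.
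\label{eq:noise}
\end{align}
Now~\eqref{eq:signal}, \eqref{eq:noise}, and $Q\le\lambda/n$
give~\eqref{eq:main}. Summing~\eqref{eq:noise} over $k$ before
applying~\eqref{eq:signal} gives~\eqref{eq:mainD}. \endproof

The next remarks record what else the argument proves.

\begin{remark}
\label{rem:general}
Apart from the upper bound $Q\le\lambda/n$, the proof uses only one property of
the locations: given $M=m$, the law of $(X_1,\ldots,X_m)$ is invariant under
permutations. For any random locations $0<S_1<\cdots<S_M\le1$ with this
property, \eqref{eq:main} and~\eqref{eq:mainD} therefore hold with $\lambda/n$
replaced by $\eE Q$.

For example, sort $m$ independent uniform points in $[0,1]$. The $m+1$ pieces
are exchangeable, and each has second moment $2/((m+1)(m+2))$. So
$\eE Q=2/(m+2)$, which recovers the $O(1/m)$ rate of~\cite{kumarUniform}.
\end{remark}

\begin{remark}
\label{rem:unbounded}
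Let the spacings be positive and i.i.d., possibly unbounded, with
$\eE X_l=1/n$ and $\eE X_l^2\le\kappa/n^2$. The Appendix shows that
$\eE Q\le2\kappa/n$. By Remark~\ref{rem:general}, Theorem~\ref{thm:main} then
holds with $2\kappa$ in place of $\lambda$. This includes exponential spacings
($\kappa=2$), which are treated separately in~\cite[Remark~2]{kumar2015}. The
lower bound in~\eqref{eq:Q} also gives $\eE[1/\max(M,1)]\le4\kappa/n$. Under
this moment condition, that is the inverse-moment estimate left open
in~\cite[Remark~3]{kumar2015}.
\end{remark}

\begin{remark}
The bandwidth test in~\cite[Section~IV]{kumar2015} also
applies~\eqref{eq:estimate} at frequencies $|k|>b$, where $a[k]=0$. Since $g$
is then also of the form~\eqref{eq:field} with bandwidth parameter $|k|$, the
bound~\eqref{eq:main} holds there with $b$ replaced by $|k|$.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusions}

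The $O(1/n)$ bound for location-unaware sampling comes from two facts: the
spacings occur in random order, and the squared lengths of the pieces have a
small sum $Q$. Random order bounds the mean-squared displacement of the samples
by $\eE Q$. The inequality $Q\ge1/(M+1)$ lets the same quantity absorb the
noise and the event of too few samples. Correlated spacings such as those
of~\cite{salgiaAR} are not in random order, and the argument does not apply to
them as it stands.

\appendix[Sum of squared lengths for unbounded spacings]

Assume the hypotheses of Remark~\ref{rem:unbounded}, and put
$Y_l=\min(X_l,1)$. Then $Y_l=X_l$ for $l\le M$, and $R\le Y_{M+1}\le1$. Hence
\begin{align*}
Q\le\sum_{l=1}^{M+1}Y_l^2,\qquad\sum_{l=1}^{M+1}Y_l\le2.
\end{align*}
The event $\{l\le M+1\}=\{S_{l-1}\le1\}$ is independent of $Y_l$. Summing
nonnegative terms over $l$ gives Wald's identity
\begin{align*}
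\eE\sum_{l=1}^{M+1}Y_l^r=\eE[M+1]\;\eE Y_1^r,\qquad r=1,2.
\end{align*}
The case $r=1$ shows that $\eE[M+1]\le2/\eE Y_1$. The case $r=2$ then shows
that $\eE Q\le2\,\eE Y_1^2/\eE Y_1$. Finally, let $z=\eE[X_1-Y_1]\ge0$. Since
$Y_1^2\le Y_1$ and $Y_1^2+(X_1-Y_1)\le X_1^2$,
\begin{align*}
\frac{\eE Y_1^2}{\eE Y_1}\le\frac{\eE Y_1^2+z}{\eE Y_1+z}
\le\frac{\eE X_1^2}{\eE X_1}\le\frac{\kappa}{n}.
\end{align*}
Therefore $\eE Q\le2\kappa/n$.

\end{document}
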